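# A short proof of the performance bounds for the self-tuned square-root Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belloni, Chernozhukov and Wang showed that the square-root Lasso with iterated penalty loadings attains near-oracle rates and selects a sparse model when the noise is heteroscedastic, non-Gaussian and of unknown scale. We give a short, self-contained proof of their theorem, including the bounds for least squares after selection. The deterministic part minimizes the criterion over sparse vectors and shows that the constraint is inactive. The probabilistic part applies an elementary inequality of Delyon twice. Neither restricted eigenvalues nor moderate deviation theory is needed. The proof gives a slightly better probability bound and removes the restriction $\log p\lesssim (n/\log^2 n)^{1/3}$.

## 1. Introduction

Suppose that we observe
$$
y_i=f(z_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}
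$$
with fixed covariates $z_i$ and independent centered errors. Neither $\sigma$ nor the laws of the errors are known, and these laws may change with $i$. The function $f$ is to be fitted by a sparse combination of $p$ given functions, where $p$ may be much larger than $n$.

The square-root Lasso, written $\sqrt{\text{Lasso}}$, can be tuned without knowing $\sigma$ [5]. Belloni, Chernozhukov and Wang [6] adapted it to (1.1) by giving each regressor a penalty loading that is updated from the residuals. Their main guarantee for this procedure is Theorem 7 of [6]. It bounds the prediction error, the $\ell_1$ error and the size of the selected model, and it also covers ordinary least squares (ols) after selection. That theorem is the subject of this paper.

The proof is deferred to the supplement of [6]. As the published text describes it, it rests on the finite-sample theorems of that paper and on a further supplementary lemma. These in turn use impact factors, the passage from sparse to restricted eigenvalues [8], conic duality, and the sublinearity of sparse eigenvalues [4]. The penalty level is justified by the moderate deviation theorem of Jing, Shao and Wang [12] for self-normalized sums, following [3].

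We know of no later proof that avoids these tools. The analyses in [10, 14] do not treat iterated heteroscedastic loadings. The time-series extension of such loadings in [13] again uses moderate deviations. Voltarelli and Oliveira [16] use self-normalized concentration inequalities for a debiased Lasso with heavy-tailed data, but their penalty is larger by a power of $n$.

Our first contribution is a single deterministic argument for both prediction error and sparsity. We minimize the penalized criterion over vectors with at most $m$ nonzero entries outside the oracle model. Sparse eigenvalues apply to this minimizer by construction, and they show that it has fewer than $m$ nonzero entries. Every coordinate can therefore be varied freely, so the minimizer is global.

This argument has several precedents. Sparsity under sparse eigenvalue conditions goes back to Zhang and Huang [18]. See also Bellec and Zhang [2], and Foucart [11] for criteria that include $\sqrt{\text{Lasso}}$. The proofs in [11, 18] follow the solution as the penalty varies. Checking optimality of a restricted solution is the primal–dual witness method [17], where the support is fixed in advance. Inactive cardinality constraints appear in [1], coordinatewise optimality in [15], and control of sparsity one coordinate at a time in [19]. The basic inequality and the count of active coordinates are standard [4, 6, 8]. What we add is to apply these last two to the constrained minimizer.

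Our second contribution is to observe that moderate deviations are unnecessary. The penalty exceeds a Gaussian quantile by a fixed factor $c>1$, so a tail bound with the correct constant in the exponent suffices. Delyon's inequality [9] is such a bound, and its proof takes a few lines. The same inequality controls the sample variances that determine the loadings. The induction over the loadings follows the idea of [3, 6].

All proofs are in the two appendices. They use no result from the cited papers without proving it.

*Notation.* We write $\mathbb E_n[u]=n^{-1}\sum_i u_i$ and $\bar{\mathrm E}[u]=n^{-1}\sum_i\mathrm E[u_i]$. On $\mathbb R^n$ we use $\langle u,v\rangle=\mathbb E_n[uv]$ and $\|u\|_n=\langle u,u\rangle^{1/2}$. On $\mathbb R^p$, the symbols $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_0$ denote the Euclidean norm, the $\ell_1$ norm and the size of the support. The design matrix $X=(x_{ij})$ has columns $X_j$, and $\|\delta\|_{2,n}=\|X\delta\|_n$ is the prediction norm. The restriction of $\delta$ to an index set $S$ is $\delta_S$.

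## 2. Setting and estimators

We keep the model and the names of the conditions from [6]. The row $x_i\in\mathbb R^p$ consists of fixed transformations of $z_i$, and $f$ also denotes the vector $(f(z_i))_{i\le n}$.

**Condition ASM.** Model (1.1) holds with $\sigma>0$ and independent errors satisfying $\mathrm E[\varepsilon_i]=0$ and $\bar{\mathrm E}[\varepsilon^2]=1$. Each column has $\|X_j\|_n=1$. The target $\beta_0$ is a minimizer of
$$
\|f-X\beta\|_n^2+\sigma^2\|\beta\|_0/n. \tag{2.1}
$$

Put $T=\operatorname{supp}(\beta_0)$, $s=|T|$, $r=f-X\beta_0$ and $c_s=\|r\|_n$. Then
$$
y=X\beta_0+\xi,\qquad \xi=\sigma\varepsilon+r .
$$
The case $\sigma=0$ is treated separately in [6]. There the residual vanishes, and the loading update of Section 4 is undefined.

### 2.1. $\sqrt{\text{Lasso}}$ with penalty loadings

Fix a penalty level $\lambda>0$ and loadings $\gamma_j\ge1$, and write $\mu=\lambda/n$. A $\sqrt{\text{Lasso}}$ estimator $\hat\beta$ is any minimizer over $\mathbb R^p$ of
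$$
F(\beta)=\|y-X\beta\|_n+\mu\sum_{j=1}^p\gamma_j|\beta_j|. \tag{2.2}
$$
Given $\hat T\supseteq\operatorname{supp}(\hat\beta)$, an ols post $\sqrt{\text{Lasso}}$ estimator $\tilde\beta$ minimizes $\|y-X\beta\|_n$ over vectors supported in $\hat T$. The default choice is $\hat T=\operatorname{supp}(\hat\beta)$.

### 2.2. The condition on the Gram matrix

For $m\ge1$, let $\Sigma_m=\{\delta\in\mathbb R^p:\|\delta_{T^c}\|_0\le m\}$. The sparse eigenvalues $\phi_{\min}(m)$ and $\phi_{\max}(m)$ are the extreme values of $\|\delta\|_{2,n}^2/\|\delta\|^2$ on $\Sigma_m\setminus\{0\}$. Testing on a coordinate vector gives $\phi_{\min}(m)\le1\le\phi_{\max}(m)$. Hence a bound $\phi_{\max}(m)/\phi_{\min}(m)\le\kappa^2$ implies
$$
\kappa^{-1}\|\delta\|\le\|\delta\|_{2,n}\le\kappa\|\delta\|\qquad\text{for all }\delta\in\Sigma_m. \tag{2.3}
$$

## 3. Finite-sample analysis

The following result is deterministic, so the loadings and $\hat T$ may depend on the data in any way.

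**Theorem 1 (Prediction error, sparsity and refitting).** *Let $y=X\beta_0+\xi$ with $\xi\ne0$, and let (2.3) hold for an integer $m\ge1$. Suppose that $1\le\gamma_j\le g$ for all $j$ and that, for some $\eta\in(0,1/2)$,*
$$
|\langle X_j,\xi\rangle|\le(1-2\eta)\,\mu\gamma_j\|\xi\|_n,\qquad j=1,\dots,p, \tag{3.1}
$$
$$
\zeta:=\kappa g\mu\sqrt s\le\eta^2/2,\qquad M:=4\kappa^4g^2s/\eta^4<m. \tag{3.2}
$$
*Then every minimizer $\hat\beta$ of (2.2) satisfies*
$$
\|\hat\beta-\beta_0\|_{2,n}\le\frac{2\zeta}{\eta}\|\xi\|_n,\qquad \|\hat\beta\|_0\le M .
$$
*If $|\hat T|\le m$, then also $\|\tilde\beta-\hat\beta\|_{2,n}\le2\kappa g\mu|\hat T|^{1/2}\|\xi\|_n$.*

**Remark 1 (The bound in terms of impact factors).** Theorem 1 of [6] is a prediction bound that allows collinear designs. We do not need it, but it follows from the computation that opens our proof, which condenses the one in [6]. Set $\Gamma=\operatorname{diag}(\gamma_j)$ and $D(\delta)=\|\Gamma\beta_0\|_1-\|\Gamma(\beta_0+\delta)\|_1$. Let $\tilde S_j=\langle X_j,\xi\rangle/\|\xi\|_n$, with $\tilde S=0$ if $\xi=0$. For $c>1$, the quantities used in [6] are
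$$
\varrho_c=\sup_{\substack{\|\Gamma\delta\|_1\ge-cD(\delta)\\ \|\delta\|_{2,n}>0}}\frac{|\tilde S'\delta|}{\|\delta\|_{2,n}},\qquad 
\bar\zeta=\sup_{D(\delta)>0}\frac{\mu D(\delta)}{\|\delta\|_{2,n}},
$$
where an empty supremum is zero. Assume $\mu\ge c\max_j|\tilde S_j|/\gamma_j$ and $\bar\zeta<1$. For $\delta=\hat\beta-\beta_0$, Cauchy–Schwarz and $F(\hat\beta)\le F(\beta_0)$ give
$$
\|\xi\|_n-\frac\mu c\|\Gamma\delta\|_1\le\|\xi-X\delta\|_n\le\|\xi\|_n+\mu D(\delta)\le\|\xi\|_n+\bar\zeta\|\delta\|_{2,n}.
$$
The first and third terms show that $\|\Gamma\delta\|_1\ge-cD(\delta)$. Squaring the second and fourth then yields their bound $\|\delta\|_{2,n}\le2\|\xi\|_n(\varrho_c+\bar\zeta)/(1-\bar\zeta^2)$.

## 4. Asymptotic analysis under primitive conditions

The procedure of [6] uses the penalty level
$$
\lambda=c\sqrt n\,\Phi^{-1}\bigl(1-\alpha/(2p)\bigr), \tag{4.1}
$$
where $\Phi$ is the standard normal distribution function, together with the following iteration.

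**Algorithm 1 (Penalty loadings).** Start from $\hat\gamma_{j,0}=\max_i|x_{ij}|$. For $k=0,1,\dots$, let $\hat\beta^{(k)}$ minimize (2.2) with loadings $\hat\gamma_{j,k}$. With $\hat u=y-X\hat\beta^{(k)}$, put
$$
\hat\gamma_{j,k+1}=1\vee\frac{\mathbb E_n[x_j^2\hat u^2]^{1/2}}{\mathbb E_n[\hat u^2]^{1/2}} .
$$
The output is $\hat\beta^{(k)}$ for a chosen $k\ge1$.

Let $B=\max_{i,j}|x_{ij}|$, so that $B\ge1$. Let $\ell_n\nearrow\infty$ be a sequence of constants.

**Condition P.** There are constants $q>4$, $C$ and $\kappa$ such that the following hold for all $n$.

1. $\bar{\mathrm E}[|\varepsilon|^q]\le C$ and $\max_j\bar{\mathrm E}[|x_j\varepsilon|^3]\le C$.
2. $\phi_{\max}(s\ell_n)/\phi_{\min}(s\ell_n)\le\kappa^2$ and $B^2/\ell_n=o(1)$.
3. $s\ge1$, $\ \ell_n^2s\log(p\vee n)\le Cn/\log n$ and $c_s^2\le C\sigma^2s\log(p\vee n)/n$.
4. $\min_j\bar{\mathrm E}[x_j^2\varepsilon^2]\ge1/C$ and $\log p\le C(n/\log^2n)^{1/3}$.

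Part 4 is assumed in [6], but we shall not use it. Set $x_{i0}=1$ and define
$$
v_j=\bar{\mathrm E}[x_j^2\varepsilon^2]\quad(0\le j\le p),\qquad L=\log(2p/\alpha),\qquad \Delta=B^2\sqrt{\frac{s\log(p\vee n)}n}.
$$
Then $v_0=1$. Jensen's inequality and parts 1–3 give
$$
\max_j v_j=O(1),\qquad\Delta\to0. \tag{4.2}
$$

Our probabilistic tool is the following inequality of Delyon [9]; see [7] for extensions.

**Lemma 1 (Delyon's inequality).** *Let $U_1,\dots,U_n$ be independent, centered and square integrable, and let $V=\frac13\mathbb E_n[U^2]+\frac23\bar{\mathrm E}[U^2]$. For all $v,t>0$,*
$$
\mathrm P\Bigl(|\mathbb E_n[U]|>\sqrt{2vt/n},\ V\le v\Bigr)\le2e^{-t}.
$$

Two applications of it give the only event that we need.

**Lemma 2 (Sample variances and scores).** *Assume Condition ASM and parts 1–3 of Condition P, and let $n\ge2$ and $\alpha\in(0,1)$. There is a constant $C_1$, depending only on $q$ and $C$, such that with probability at least $1-\alpha-C_1(n^{-1}+n^{1-q/4})$,*
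$$
|\mathbb E_n[x_j^2\varepsilon^2]-v_j|\le C_1\Delta\qquad(0\le j\le p), \tag{4.3}
$$
$$
|\mathbb E_n[x_j\varepsilon]|\le\sqrt{2(v_j+C_1\Delta)L/n}\qquad(1\le j\le p). \tag{4.4}
$$

**Theorem 2 (Performance of the self-tuned estimators).** *Assume Condition ASM and parts 1–3 of Condition P. Fix $c>1$ and $C_0\ge0$. Let $\alpha\in(1/n,1/\log n)$, and choose $\lambda$ by (4.1). There are $n_0$ and $\bar C$ such that, for $n\ge n_0$, the following holds with probability at least*
$$
1-\alpha-\bar C\,(n^{-1}+n^{1-q/4}).
$$
*For every $k\ge1$ and every choice of minimizers in Algorithm 1, the estimator $\hat\beta=\hat\beta^{(k)}$ satisfies $\|\hat\beta\|_0\le\bar Cs$ and*
$$
\max\Bigl\{\|\hat\beta-\beta_0\|_{2,n},\ \|f-X\hat\beta\|_n,\ \frac{\|\hat\beta-\beta_0\|_1}{\sqrt s}\Bigr\}\le\bar C\sigma\sqrt{\frac{s\log(n\vee(p/\alpha))}{n}}. \tag{4.5}
$$
*The bound (4.5) also holds for $\tilde\beta$ whenever $\hat T$ consists of $\operatorname{supp}(\hat\beta)$ and at most $C_0s$ further indices. The numbers $n_0$ and $\bar C$ depend only on $c$, $C_0$, and the constants and the $o(1)$ sequence in Condition P.*

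**Remark 2 (Comparison with the original statement).** Theorem 7 of [6] gives these bounds for a fixed $c\ge1.01$, under all of Condition P, with probability at least
$$
1-\alpha(1+\bar C/\log n)-\bar C(n^{-1/2}\log n+n^{1-q/4}).
$$
It is therefore contained in Theorem 2. Our proof uses the third-moment bound and the growth restriction in part 3 only through (4.2). For uniformly bounded regressors, (4.2) says just that $s\log(p\vee n)=o(n)$.

**Remark 3 (The role of the slack constant).** The factor $c$ absorbs the gap between $\sqrt{2L}$ and the quantile in (4.1). As a result, the $n_0$ obtained here is very large when $c$ is close to one. Neither statement specifies $n_0$. For calibrating the penalty at the Gaussian quantile itself, moderate deviations remain the more precise tool.

## Appendix A: Proofs for Section 3

**Proof of Theorem 1.** By homogeneity, assume $\|\xi\|_n=1$. Write $w_j=\mu\gamma_j$. The set $\Sigma_m$ is closed and contains $\beta_0$, and $F$ is continuous and coercive. Let $b$ be any minimizer of $F$ *over $\Sigma_m$*, and put
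$$
\delta=b-\beta_0\in\Sigma_m,\qquad h=\|\delta\|_{2,n},\qquad u=y-Xb=\xi-X\delta .
$$

*Step 1. (The constrained minimizer predicts well.)* Let $N=\sum_jw_j|\delta_j|$ and $N_T=\sum_{j\in T}w_j|\delta_j|$. By (2.3), $N_T\le g\mu\sqrt s\,\|\delta\|\le\zeta h$. Using (3.1), Cauchy–Schwarz and $F(b)\le F(\beta_0)$ in turn,
$$
1-(1-2\eta)N\le\langle\xi,u\rangle\le\|u\|_n\le1+N_T-(N-N_T).
$$
Hence $\eta N\le N_T\le\zeta h$ and $\|u\|_n\le1+\zeta h$. Since $\|u\|_n^2=1-2\langle\xi,X\delta\rangle+h^2$, squaring the last inequality gives
$$
(1-\zeta^2)h^2\le2\langle\xi,X\delta\rangle+2\zeta h\le2(1-2\eta)N+2\zeta h\le\frac{2(1-\eta)\zeta h}{\eta}.
$$
By (3.2) we have $\zeta^2\le\eta$, and therefore
$$
h\le2\zeta/\eta\le\eta. \tag{A.1}
$$

*Step 2. (Few columns are strongly correlated with its residual.)* By (A.1), $\|u\|_n\ge1-\eta>0$. Define
$$
a_j=\langle X_j,u\rangle/\|u\|_n,\qquad A=\{j:|a_j|\ge w_j\}.
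$$
For $j\in A$,
$$
|\langle X_j,X\delta\rangle|\ge|\langle X_j,u\rangle|-|\langle X_j,\xi\rangle|\ge(1-\eta)w_j-(1-2\eta)w_j\ge\eta\mu .
$$
Take any $G\subseteq A$ with $|G|\le m$. Let $\theta_j=\operatorname{sign}\langle X_j,X\delta\rangle$ on $G$ and $\theta_j=0$ elsewhere. Then $\theta\in\Sigma_m$, so
$$
\eta\mu|G|\le\langle X\theta,X\delta\rangle\le\kappa|G|^{1/2}h .
$$
With (A.1), this gives $|G|\le M<m$. Thus $A$ has no subset of size $m$. We may therefore take $G=A$, and so $|A|\le M$.

*Step 3. (The constraint is inactive.)* If the line through $b$ in the $j$th coordinate direction lies in $\Sigma_m$, then $b$ minimizes $F$ on that line. The derivative of $\|y-X\beta\|_n$ in this direction at $b$ is $-a_j$, so
$$
|a_j|\le w_j,\qquad a_jb_j=w_j|b_j|. \tag{A.2}
$$
This applies to every $j\in\operatorname{supp}(b)$, and it shows that $\operatorname{supp}(b)\subseteq A$. Hence $\|b\|_0\le m-1$. But then *every* coordinate line through $b$ lies in $\Sigma_m$, and (A.2) holds for all $j$.

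For any $\beta\in\mathbb R^p$, Cauchy–Schwarz and (A.2) now give
$$
F(\beta)\ge\frac{\langle u,y-X\beta\rangle}{\|u\|_n}+\sum_jw_j|\beta_j|=F(b)+\sum_j\bigl(w_j|\beta_j|-a_j\beta_j\bigr).
$$
Each term of the last sum is nonnegative, and it is positive if $j\notin A$ and $\beta_j\ne0$. So every global minimizer $\hat\beta$ is supported in $A$, and $\|\hat\beta\|_0\le M$. In particular, $\hat\beta$ minimizes $F$ over $\Sigma_m$. We may thus take $b=\hat\beta$ from the start, and (A.1) is the asserted prediction bound.

*Step 4. (Refitting.)* Take $b=\hat\beta$, so that $\|u\|_n\le1+h\le2$. The vector $d=\tilde\beta-\hat\beta$ is supported in $\hat T$. Hence $d\in\Sigma_m$, and $Xd$ is orthogonal to $y-X\tilde\beta=u-Xd$. By (A.2) and (2.3),
$$
\|d\|_{2,n}^2=\langle Xd,u\rangle=\|u\|_n\sum_ja_jd_j\le2g\mu\|d\|_1\le2\kappa g\mu|\hat T|^{1/2}\|d\|_{2,n}.\qquad\square
$$

## Appendix B: Proofs for Section 4

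**Proof of Lemma 1.** The polynomial $1+x+x^2/3$ is positive on $\mathbb R$. The function $\log(1+x+x^2/3)-x+x^2/6$ vanishes at $0$, and its derivative $x^3/(9+9x+3x^2)$ has the sign of $x$. Hence
$$
e^{x-x^2/6}\le1+x+x^2/3\qquad(x\in\mathbb R).
$$
For real $\theta$, it follows that
$$
\mathrm E\exp(\theta U_i-\theta^2U_i^2/6)\le1+\theta^2\mathrm E[U_i^2]/3\le\exp(\theta^2\mathrm E[U_i^2]/3).
$$
By independence, $\mathrm E\exp(n\theta\,\mathbb E_n[U]-n\theta^2V/2)\le1$. On the event in the lemma, this exponent exceeds $t$ for one of the two values $\theta=\pm\sqrt{2t/(nv)}$. Markov's inequality completes the proof. $\square$

**Proof of Lemma 2.** Let $\Omega=\{\mathbb E_n[\varepsilon^4]\le\bar{\mathrm E}[\varepsilon^4]+1\}$. Put $\rho=\min(q/4,2)$ and $W_i=\min(\varepsilon_i^4,n)$, so that $W_i^2\le n^{2-\rho}|\varepsilon_i|^{4\rho}$. By Chebyshev's and Markov's inequalities,
$$
\mathrm P(\Omega^c)\le\sum_i\mathrm P(\varepsilon_i^4>n)+\operatorname{Var}(\mathbb E_n[W])\le2n^{1-\rho}\,\bar{\mathrm E}[|\varepsilon|^{4\rho}]=O(n^{-1}+n^{1-q/4}).
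$$

First take $U_i=x_{ij}^2(\varepsilon_i^2-\mathrm E[\varepsilon_i^2])$. Since $U_i^2\le B^4(\varepsilon_i^4+\mathrm E[\varepsilon_i^4])$, on $\Omega$ we have $V\le v:=B^4(2\bar{\mathrm E}[\varepsilon^4]+1)$. Apply Lemma 1 with this $v$ and $t=\log(2n(p+1))$, and sum over $0\le j\le p$. For $C_1$ large enough, the probability that $\Omega$ holds and (4.3) fails is at most $1/n$.

Next take $U_i=x_{ij}\varepsilon_i$. When (4.3) holds, $V\le v_j+C_1\Delta$. Apply Lemma 1 with $v=v_j+C_1\Delta$ and $t=L$, and sum over $1\le j\le p$. The probability that (4.3) holds and (4.4) fails is at most $2pe^{-L}=\alpha$. Adding the three bounds proves the lemma. $\square$

**Proof of Theorem 2.** Dividing $y$, $f$ and all coefficient vectors by $\sigma$ leaves the loadings unchanged, so assume $\sigma=1$. We work on the event of Lemma 2, and the rest of the argument is deterministic. All $O(\cdot)$ and $o(\cdot)$ bounds depend only on the quantities named in the theorem. In particular, they are uniform in $j$, $k$ and $\alpha$. Put
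$$
\eta=\tfrac14(1-1/c),\qquad m=\lfloor s\ell_n\rfloor,\qquad\nu_j=1\vee\sqrt{v_j}.
$$

*Step 1. (The penalty dominates the score.)* We have $\log\log n\le L\le3\log(p\vee n)$. The normal tail satisfies $\log(1-\Phi(x))\sim-x^2/2$ as $x\to\infty$, so
$$
\mu=cn^{-1/2}\Phi^{-1}(1-e^{-L})=(c+o(1))\sqrt{2L/n}.
$$
Adding $\langle X_j,r\rangle$ to the $j$th coordinate of $\beta_0$ lowers the first term of (2.1) by $\langle X_j,r\rangle^2$ and raises the second by at most $1/n$. Hence $|\langle X_j,r\rangle|\le n^{-1/2}=o(\mu)$, an observation taken from [4]. Also $\|\xi\|_n=1+o(1)$, by (4.3) with $j=0$ and because $c_s\to0$. Together with (4.4), these facts give, for large $n$,
$$
\frac{|\langle X_j,\xi\rangle|}{\|\xi\|_n}\le\bigl(1/c+o(1)\bigr)\mu\nu_j\le(1-3\eta)\mu\nu_j\le(1-2\eta)(1-\eta)\mu\nu_j .
$$

Call a vector of loadings *admissible* if
$$
\max\{1,(1-\eta)\nu_j\}\le\gamma_j\le B\qquad(1\le j\le p).
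$$
Admissible loadings satisfy (3.1), by the preceding bound. With $g=\max_j\gamma_j\le B$, they also satisfy (3.2) for large $n$, because
$$
\zeta=O(\Delta/B)=o(1),\qquad M=O(B^2s)=o(m).
$$
Thus Theorem 1 applies to all admissible loadings at once.

*Step 2. (The update preserves admissibility.)* The initial loadings are admissible, since both $1=\mathbb E_n[x_j^2]$ and $v_j$ are at most $\max_ix_{ij}^2$.

Suppose that the loadings at stage $k$ are admissible, and let $\hat u=y-X\hat\beta^{(k)}$. By Theorem 1,
$$
\|\hat u-\varepsilon\|_n\le c_s+\|\hat\beta^{(k)}-\beta_0\|_{2,n}=O(\Delta/B).
$$
For $0\le j\le p$, the triangle inequality and (4.3) then give
$$
\bigl|\mathbb E_n[x_j^2\hat u^2]^{1/2}-\sqrt{v_j}\bigr|\le B\|\hat u-\varepsilon\|_n+\sqrt{C_1\Delta}=o(1).
$$
The case $j=0$ shows that the denominator in Algorithm 1 is $1+o(1)$. So the update is well defined, and
$$
\hat\gamma_{j,k+1}=(1+o(1))\,\nu_j .
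$$
It lies in $[1,B]$ by its definition. Since the $o(1)$ bound does not depend on $k$, induction gives a single $n_0$ beyond which the loadings are admissible at every stage. Moreover, $\hat\gamma_{j,k}\le2\nu_j$ for all $k\ge1$.

*Step 3. (The rates.)* Let $k\ge1$ and $\hat\beta=\hat\beta^{(k)}$. By Step 2 and (4.2), Theorem 1 now applies with $g=O(1)$. It gives $\|\hat\beta\|_0=O(s)$, so $|\hat T|=O(s)$ and $|\hat T|\le m$ for large $n$. It then also gives
$$
\|\beta-\beta_0\|_{2,n}=O\bigl(\sqrt{sL/n}\bigr)\qquad\text{for }\beta\in\{\hat\beta,\tilde\beta\}.
$$
In both cases $\beta-\beta_0$ lies in $\Sigma_m$ and has at most $s+|\hat T|$ nonzero entries. Therefore
$$
\|\beta-\beta_0\|_1\le\kappa(s+|\hat T|)^{1/2}\|\beta-\beta_0\|_{2,n},\qquad\|f-X\beta\|_n\le c_s+\|\beta-\beta_0\|_{2,n}.
$$
Both $L$ and $\log(p\vee n)$ are at most $2\log(n\vee(p/\alpha))$, so (4.5) follows for $\hat\beta$ and $\tilde\beta$. $\square$
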